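\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Sample Complexity of Convex Regression in Gaussian Space:\\ From Dimension to Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn a convex $1$-Lipschitz function on $\R^n$ to $L^2$ error $\eps$ under the Gaussian measure. The known upper bound is $n^{O(1/\eps^2)}$. The known lower bound applies only to correlational statistical queries, which leaves open whether a fixed polynomial in $n$ could suffice. We show that it cannot. For $n\geq\eps^{-2}$, every learner needs $n^{\Omega(1/\eps)}e^{\Omega(1/\eps^2)}$ noiseless samples. Nearly the same bound holds for exact adaptive queries to the function and its gradient. For $n\geq\eps^{-3}$, testing convexity needs $n^{\Omega(1/\eps)}$ samples.

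We then identify the source of this cost. Viewing a convex function as the optimal value of a linear decision problem, we compress it by sampling environments and keeping their near-optimal actions. If the action set has Gaussian width $W$, then $n\,(W/\eps)^{O(1/\eps^2)}$ samples suffice, whereas sparsification alone gives a bound exponential in $W^2$. Conversely, $W^{\Omega(1/\eps)}$ samples are necessary. At fixed accuracy, the sample complexity is therefore at most linear in the dimension and is polynomial in the width, with a degree that must grow with $1/\eps$.
\end{abstract}

\section{Introduction}

Convex regression asks for an unknown convex function given its values at random points. It is a basic problem of shape-constrained learning, and in a fixed dimension its rates are classical. We study the opposite regime, in which the dimension $n$ is large, the inputs are standard Gaussian, and the function is $1$-Lipschitz. Here the Lipschitz condition alone makes the function $\eps$-close to a polynomial of degree $1/\eps^2$, so $n^{O(1/\eps^2)}$ samples suffice. Our aim is to find out whether convexity removes the growing exponent, and which property of the function decides this.

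As an illustration, consider a firm that sees a vector of prices (an environment) and then picks the most profitable production plan (an action). Its profit is a convex function of the prices, and the gradient of this function is the chosen plan. An analyst sees only prices and profits, and wants to predict the profit at new prices. The firm may have exponentially many plans in use, so the analyst cannot hope to recover them one by one. The question is whether a much smaller sample of plans already describes the profit function.

\citet{fmmn} initiated the study of this Gaussian model. They gave an agnostic proper learner and a tolerant tester, each using $n^{O(1/\eps^2)}$ samples. They also proved a lower bound of $n^{\mathrm{poly}(1/\eps)}$ in the correlational statistical query (CSQ) model. A CSQ bound restricts one family of algorithms, and it is compatible with a sample complexity of $C(\eps)\,n^{O(1)}$. Such a bound looks plausible at first, since convex quadratics, and sums of $O(n)$ convex ridge functions, have only about $n^2$ parameters at fixed accuracy. To our knowledge, it has been open whether this bound holds for all convex Lipschitz functions.

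This paper answers the question in the negative, and shows that the cost is governed by the Gaussian width of the action set. Our starting point is the representative action selection of \citet{zhoumannor}. They compress a large action space by sampling environments and keeping the optimal action of each, and they analyze the result against a reference net using Gaussian widths. We sample in the same spirit, but we do not take a maximum over the sampled actions. Instead, each sampled environment contributes one product of linear forms, and we average the products. This brings the number of actions down from exponential to polynomial in the width. Our main hard instance is also assembled from the optimal actions of typical environments.

\paragraph{Contributions}
Our results are as follows.
\begin{itemize}
\item \textbf{Information-Theoretic Lower Bounds:} For $n\geq\eps^{-2}$, learning needs
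\[
\exp\Big(\Omega\Big(\frac{\log n}{\eps}+\frac1{\eps^2}\Big)\Big)
\]
noiseless samples (Theorem~\ref{thm:lower}). The first term rules out $C(\eps)\,n^{O(1)}$. The second shows that the exponent in the upper bound of \cite{fmmn} is optimal up to a factor $O(\log n)$.
\begin{itemize}
\item \textbf{Queries:} The bound persists for exact adaptive queries to values and gradients, with the first term divided by $\sqrt{\log(1/\eps)}$.
\item \textbf{Testing:} For $n\geq \eps^{-3}$, testing convexity from samples needs $n^{\Omega(1/\eps)}$ of them, even with two-sided error and no tolerance (Theorem~\ref{thm:testing}).
\end{itemize}

\item \textbf{Width in Place of Dimension:} For action sets of Gaussian width at most $W$, we learn from $n\,(W/\eps)^{O(1/\eps^2)}$ noisy samples (Corollary~\ref{cor:samples}). The lower bound holds with $W$ in place of $n$ (Corollary~\ref{cor:width}). One can always take $W=\sqrt n$, and one can take $W=\sqrt{2\log N}$ for a maximum of $N\geq2$ affine functions.

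\item \textbf{An Efficient Learner:} A spectral step followed by polynomial regression learns the same class in time $\mathrm{poly}(n)\,(W/\eps)^{O(1/\eps^4)}$ (Theorem~\ref{thm:efficient}).
\end{itemize}
We do not determine the exact degree of the polynomial in $n$ when $\eps$ is fixed and $n\to\infty$. It lies between $\Omega(1/\eps)$ and $O(1/\eps^2)$.

\paragraph{Organization.}
Section~\ref{sec:value} describes convex functions as value functions and defines the learning problems. Section~\ref{sec:gauss} collects the Gaussian tools. Section~\ref{sec:reference} constructs a reference action set. Section~\ref{sec:upper} samples from it and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:examples} works out two examples.

\paragraph{Notation}
We write $\gamma$ for the standard Gaussian measure on $\R^n$, and $x\sim\gamma$ inside expectations. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and the norm of $L^2(\gamma)$ is $\|\cdot\|$. All three inner products are written $\ip{\cdot}{\cdot}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

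\subsection{Related Work}

\paragraph{Convex Regression.}
In a fixed dimension, the metric entropy of convex Lipschitz functions on a bounded domain has order $\eps^{-n/2}$ as $\eps\to0$ \cite{bronshtein}. The constants depend on $n$, so this does not address our regime. The closest work is \cite{fmmn}, described above. Our lower bounds concern the realizable case and therefore also cover their agnostic and tolerant problems. Our upper bounds assume that the regression function is convex. More recently, \citet{lmv} gave efficient proper learners for Lipschitz functions without the convexity constraint.

\paragraph{Representative Actions and Sparsification.}
The sampling rule of \citet{zhoumannor} goes back to the $\eps$-nets of \citet{hw}. \citet{dnos} showed that the supremum of a Gaussian process is close to a maximum of affine functions whose number does not depend on the dimension. \citet{nadimpalli} reduced this number to $\exp(O(W^2/\eps^2))$, and proved that this is optimal when the slopes come from the index set. Fitting such a maximum takes $n\exp(O(W^2/\eps^2))$ parameters. We use Nadimpalli's interpolation to build our reference set, but never describe that set in full. The passage from a large maximum to a sparse polynomial is analogous to Mansour's theorem for DNF formulas \cite{mansour}. The averaging step is Maurey's empirical method \cite{pisier}.

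\paragraph{Convex Sets in Gaussian Space.}
\citet{kos} and \citet{cfss} proved $2^{\Omega(\sqrt n)}$ sample lower bounds for learning and for testing convex sets, using the random polytopes of \citet{nazarov}. Our $e^{\Omega(1/\eps^2)}$ bound adapts that construction. At fixed $\eps$ the adapted instance has only $O(n)$ parameters, so the growing exponent needs a different family. For it we perturb the Euclidean norm by a spherical spin-glass Hamiltonian \cite{abc}. The spectral step of our efficient learner follows \citet{vempala}, who used it for convex sets that depend on a low-dimensional subspace. We assume no such subspace.

\section{Preliminaries: Convex Functions as Value Functions}
\label{sec:value}

Let $\F_n$ be the class of convex $1$-Lipschitz functions on $\R^n$. Each $f\in\F_n$ can be written as
\begin{equation}
f(x)=\sup_{a\in\A}\big(\ip{a}{x}+c(a)\big),
\label{equ:value}
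\end{equation}
where the action set $\A$ lies in the unit ball. For almost every environment $x$, the gradient $\nabla f(x)$ exists, and we call it the \textbf{optimal action}. If all intercepts $c(a)$ vanish, then $f$ is the \textbf{support function} of $\A$.

\subsection{Connection to Gaussian Width}

The Gaussian width of $\A$ is $G(\A):=\E\sup_{a\in\A}\ip{a}{x}$. We use a smaller quantity, which depends only on $f$.

\begin{definition}[Effective Width]
Let $w(f):=\E\ip{\nabla f(x)}{x}$, and let $\F_n(W):=\{f\in\F_n: w(f)\leq W\}$.
\end{definition}

This is a version for functions of the total convex influence of \citet{dns}. Since $\nabla f(x)$ lies in the closed convex hull of $\A$, we have $w(f)\leq G(\A)\leq\sqrt n$. In particular, $\F_n(\sqrt n)=\F_n$.

\subsection{Learning and Testing}

An algorithm \textbf{$\eps$-learns} a class if its output $\hat f$ satisfies $\E\|\hat f-f\|^2\leq\eps^2$ for every $f$ in the class. The output need not be convex. We consider three kinds of access.
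\begin{itemize}
\item A \textbf{noisy sample} is $(x,f(x)+\zeta)$, where $x\sim\gamma$, and $\zeta$ is independent, centered and $1$-sub-Gaussian. Samples are i.i.d.
\item A \textbf{noiseless sample} has $\zeta=0$.
\item An \textbf{exact query} returns $f(x)$ and a subgradient at an adaptively chosen $x$, with infinite precision.
\end{itemize}
An \textbf{$\eps$-tester} receives noiseless samples of a $1$-Lipschitz function $f$. With probability at least $2/3$, it must accept if $f$ is convex, and reject if $\|f-g\|>\eps$ for every convex $g:\R^n\to\R$.

\section{Preliminaries: Gaussian Space}
\label{sec:gauss}

\subsection{Hermite Expansions}

For $g\in L^2(\gamma)$, let $g_d$ be its Hermite component of degree $d$. The \textbf{Wick product} $[u_1,\dots,u_d]$ is the degree-$d$ component of $\prod_i\ip{u_i}{x}$. It is symmetric and multilinear in the $u_i$. The following facts are standard \cite{janson}. For smooth $g$ with derivatives of polynomial growth,
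\begin{equation}
\|[u_1,\dots,u_d]\|\leq\sqrt{d!}\,\prod_i|u_i|,\qquad
\ip{g}{[u_1,\dots,u_d]}=\E\,\partial_{u_1}\cdots\partial_{u_d}g .
\label{equ:wick}
\end{equation}
The second identity gives a rule for computing $g_d$: take the degree-$d$ Taylor term of $h\mapsto\E g(x+h)$, and replace each product $\prod_i\ip{u_i}{h}$ by $[u_1,\dots,u_d]$. For an orthogonal projection $P$, the conditional expectation of $[u_1,\dots,u_d]$ given $Px$ is $[Pu_1,\dots,Pu_d]$. When the derivatives are square integrable,
\begin{equation}
\E|\nabla g|^2=\sum_d d\,\|g_d\|^2,\qquad
\E\ip{\nabla^2g}{\nabla^2g'}=\sum_d d(d-1)\ip{g_d}{g'_d}.
\label{equ:sobolev}
\end{equation}
The first identity implies the Poincar\'e inequality $\Var g\leq\E|\nabla g|^2$. The operator $U_\rho g(x):=\E_{z\sim\gamma}\,g(\rho x+\sqrt{1-\rho^2}z)$ multiplies $g_d$ by $\rho^d$ and preserves convexity. A polynomial $g$ of degree $d$ satisfies $\E g^4\leq9^d\|g\|^4$.

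\subsection{Classical Inequalities}

Let $(X_t)$ and $(Y_t)$ be centered Gaussian processes. The first four results below can be found in \cite{vershynin}.
\begin{itemize}
\item \textbf{Concentration:} If $g$ is $1$-Lipschitz, then $\Pr[g\geq\E g+s]\leq e^{-s^2/2}$.
\item \textbf{Sudakov:} A bounded set $\A$ contains a $\delta$-net of size at most $\exp(C\,G(\A)^2/\delta^2)$.
\item \textbf{Sudakov--Fernique:} If $\E(X_s-X_t)^2\leq\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X_t\leq\E\sup Y_t$.
\item \textbf{Dudley:} $\E\sup X_t\leq C\int_0^\infty\sqrt{\log N(\delta)}\,d\delta$, where $N(\delta)$ is the covering number of the process in $L^2$.
\item \textbf{Brascamp--Lieb} \cite{bl}\textbf{:} Under a probability measure with a log-concave density with respect to $\gamma$, we have $\Var\ip{v}{x}\leq|v|^2$.
\item \textbf{Anderson} \cite{anderson}\textbf{:} If $\xi$ is a centered Gaussian vector and $b$ is fixed, then $\Pr[|\xi+b|\leq s]\leq\Pr[|\xi|\leq s]$.
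\end{itemize}

\section{Bounds for a Reference Action Set}
\label{sec:reference}

In this section and the next, $W\geq1$ and $0<\eps\leq1/2$. We first replace $f$ by a soft maximum over a finite reference set.

\begin{theorem}\label{thm:reference}
There is an absolute constant $C_1\geq1$ with the following property. Let $\beta:=C_1W^2/\eps^7$. For every $f\in\F_n(W)$, there are finitely many actions $a_j$ in the unit ball and intercepts $c_j$ such that
\begin{equation}
F(x):=\frac1\beta\log\sum_j\exp\big(\beta(\ip{a_j}{x}+c_j)\big)
\quad\text{satisfies}\quad\|f-F\|\leq6\eps .
\label{equ:softmax}
\end{equation}
\end{theorem}

The reference set may be exponentially large in $W$. Only $\beta$, which is polynomial in $W$, enters the later bounds. The proof relies on the next lemma, which allows us to move each action to a nearby representative. It is the interpolation argument of \citet{nadimpalli}, started from arbitrary intercepts. We repeat the argument in Appendix~\ref{app:move}.

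\begin{lemma}\label{lem:move}
Let $a_i,a_i'$ be finitely many vectors in the unit ball with $|a_i-a_i'|\leq\eps$, and let $c_i\in\R$. There are $c_i'\in\R$ such that
\[
\Big\|\max_i\big(\ip{a_i}{\cdot}+c_i\big)-\max_i\big(\ip{a_i'}{\cdot}+c_i'\big)\Big\|\leq2\eps .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reference}]
We may assume $f(0)=0$. At a point $z$ of differentiability, the tangent plane is $x\mapsto\ip{\nabla f(z)}{x}-b(z)$, where $b(z):=\ip{\nabla f(z)}{z}-f(z)$. Convexity gives $b\geq0$ and $\E f\geq0$. Since $\E b+\E f=w(f)$, both expectations are at most $W$. By Markov's inequality, the set $Z:=\{z:b(z)\leq W/\eps^2\}$ has measure at least $1-\eps^2$.

Let $f_Z$ be the supremum of the tangent planes at points of $Z$. The function $g:=f-f_Z$ is $2$-Lipschitz and vanishes on $Z$, so $\nabla g=0$ almost everywhere on $Z$. Hence
\[
\|g\|^2=\Var g+(\E g)^2\leq4\eps^2+\eps^2\|g\|^2,
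\]
where the first term is bounded by the Poincar\'e inequality and the second by Cauchy--Schwarz. Thus $\|g\|<3\eps$. By dominated convergence, the maximum of some finite family of these tangent planes is also within $3\eps$ of $f$.

Let $\A$ be the set of slopes in that family. Each $a\in\A$ satisfies $\ip{a}{x}\leq f(x)+W/\eps^2$ for all $x$, so $G(\A)\leq2W/\eps^2$. By Sudakov's inequality, $\A$ contains an $\eps$-net of size $N$ with $\log N\leq C_1W^2/\eps^6$. Move each slope to the net using Lemma~\ref{lem:move}, and keep the largest intercept at each net point. This gives a maximum of at most $N$ affine functions within $5\eps$ of $f$. The soft maximum differs from it by at most $(\log N)/\beta\leq\eps$ everywhere.
\end{proof}

\section{Bounds for Sampled Actions}
\label{sec:upper}

We now sample from the reference set. In environment $x$, the near-optimal actions are described by the probabilities
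\[
\pi_j(x):=\exp\big(\beta(\ip{a_j}{x}+c_j-F(x))\big).
\]
Let $D:=\lceil1/\eps^2\rceil$. For each tuple $l=(l_1,\dots,l_i)$ of positive integers with sum $d\leq D$, define
\[
\kappa_l:=\frac{(-1)^{i-1}\beta^{d-1}}{i\,l_1!\cdots l_i!},\qquad\text{and let}\qquad S:=\sum_l|\kappa_l| .
\]
There are $2^{d-1}$ tuples with sum $d$, so $1\leq S\leq(2\beta)^D$. Algorithm~\ref{alg:sketch} assumes that $F$ is known. We use it to prove that $f$ has a short description, and the learner never runs it.

\begin{algorithm}[htp]
\caption{Sampled-Action Sketch}
\label{alg:sketch}
\begin{algorithmic}[1]
\State \textbf{Input:} Reference set $\{(a_j,c_j)\}$, parameters $\beta$ and $D$, sample size $K$.
\State $\hat g\gets0$.
\For{$1,\dots,K$}
\State Draw an environment $x\sim\gamma$, and a tuple $l=(l_1,\dots,l_i)$ with probability $|\kappa_l|/S$.
\State Draw actions $A_1,\dots,A_i$ independently from $\pi(x)$.
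\State Let $\omega$ be the Wick product in which $A_t$ appears $l_t$ times, for $t\leq i$.
\State $\hat g\gets\hat g+\sign(\kappa_l)\,(S/K)\,\omega$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sketch}
Let $f\in\F_n(W)$. Run Algorithm~\ref{alg:sketch} on the reference set of Theorem~\ref{thm:reference}, with
\[
K:=\lceil S^2D!/\eps^2\rceil\leq(W/\eps)^{C/\eps^2}.
\]
Its output satisfies $\E\|f-\E f-\hat g\|^2\leq(8\eps)^2$.
\end{theorem}

The number of environments does not depend on $n$, and it is polynomial in $W$. The reason is that a single environment already gives an unbiased estimate of the low-degree part of $F$.

\begin{lemma}\label{lem:unbiased}
In each iteration of Algorithm~\ref{alg:sketch}, $\E[\sign(\kappa_l)\,S\,\omega]=\sum_{d=1}^DF_d$.
\begin{proof}
By the definition of $\pi_j$,
\[
F(x+h)-F(x)=\frac1\beta\log\sum_j\pi_j(x)e^{\beta\ip{a_j}{h}}
=\frac1\beta\log\Big(1+\sum_{s\geq1}\frac{\beta^s}{s!}\,\E_{A\sim\pi(x)}\ip{A}{h}^s\Big).
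\]
Expanding the logarithm, the Taylor term of degree $d\geq1$ in $h$ is
\[
\sum_{l:\ l_1+\dots+l_i=d}\kappa_l\;\E\prod_{t\leq i}\ip{A_t}{h}^{l_t},
\]
where $A_1,\dots,A_i$ are independent draws from $\pi(x)$. In particular, each derivative of $F$ of positive order is bounded, so we may average the Taylor terms over $x\sim\gamma$. The rule following Equation~\eqref{equ:wick} then identifies $F_d$, and summing over $d$ gives the claim.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
The function $F$ is $1$-Lipschitz, so Equation~\eqref{equ:sobolev} gives $\sum_{d>D}\|F_d\|^2\leq\eps^2$. Together with Equation~\eqref{equ:softmax}, this shows that $\sum_{d=1}^DF_d$ is within $7\eps$ of $f-\E f$. Moreover,
\[
\E\Big\|\hat g-\sum_{d=1}^DF_d\Big\|^2\leq\frac{S^2\,\E\|\omega\|^2}{K}\leq\frac{S^2D!}{K}\leq\eps^2,
\]
where the first inequality uses Lemma~\ref{lem:unbiased} and independence, and the second uses Equation~\eqref{equ:wick}. The triangle inequality finishes the proof.
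\end{proof}

\subsection{Sample Complexity}

Counting the possible outputs of Algorithm~\ref{alg:sketch} bounds the metric entropy of the class, and hence its sample complexity.

\begin{corollary}\label{cor:samples}
The class $\F_n(W)$ can be $\eps$-learned from $n\,(W/\eps)^{C/\eps^2}$ noisy samples, with an output in $\F_n(W)$.
\begin{proof}
It suffices to reach error $C\eps$ and then rescale $\eps$. By Theorem~\ref{thm:sketch}, some output $\hat g$ is within $8\eps$ of $f-\E f$. Round each of its actions to a fixed $\eta$-net of the unit ball, where $\eta:=\eps/(SD\sqrt{D!})$. By multilinearity and Equation~\eqref{equ:wick}, this moves $\hat g$ by at most $\eps$. The numbers $S$ and $K$ do not depend on $f$, so the logarithm of the number of rounded outputs is at most
\[
H:=K\big(\log(2D)+nD\log(3/\eta)\big)\leq n\,(W/\eps)^{C/\eps^2}.
\]
Consequently, there is a set $\mathcal N\subset\F_n(W)$ with $\log|\mathcal N|\leq H$ such that every $f\in\F_n(W)$ has some $g\in\mathcal N$ with $\Var(f-g)\leq(18\eps)^2$.

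For a pair of samples $(x,y),(x',y')$, let $R_g:=y-y'-g(x)+g(x')$. By Gaussian concentration, $R_g$ is sub-Gaussian with an absolute constant. Also $\E R_g^2=2\Var(f-g)+2\Var\zeta$. Take $CH/\eps^4$ pairs. By Bernstein's inequality and a union bound, the largest deviation over $\mathcal N$ of the empirical mean of $R_g^2$ has expectation at most $\eps^2$. The empirical minimizer $g^*$ therefore satisfies $\E\Var(f-g^*)\leq C\eps^2$. Finally, estimate the mean of $f-g^*$ from $C/\eps^2$ fresh samples, and add it to $g^*$.
\end{proof}
\end{corollary}

\subsection{An Efficient Learner}

The preceding learner searches a very large net. We now avoid the search, at the price of a larger power of $W$.

\begin{theorem}\label{thm:efficient}
The class $\F_n(W)$ can be $\eps$-learned from noisy samples in time $\mathrm{poly}(n)\,(W/\eps)^{C/\eps^4}$. The output is a polynomial.
\end{theorem}

The learner uses the matrix $M:=\E[f(x)(xx^\top-I)]$, for which $\|M\|_F^2=2\|f_2\|^2\leq1$. Convexity makes each direction with small $v^\top Mv$ unimportant on its own. Lemma~\ref{lem:unbiased} allows us to discard all such directions together, without a factor of $n$. Let $\delta:=\eps^4/(S^2D^24^DD!)$.

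\begin{lemma}\label{lem:subspace}
Let $f\in\F_n(W)$, and let $P$ project onto a subspace $V$ such that $v^\top Mv\leq\delta$ for all unit $v\perp V$. Then $g:=\sum_{d=2}^D(f_d-\E[f_d\mid Px])$ satisfies $\|g\|\leq7\eps$.
\begin{proof}
Let $B(x):=\nabla^2U_{1/2}f(x)$. Convexity gives $B\succeq0$. For a unit vector $v$, integration by parts gives
\[
v^\top B(x)v=\tfrac{1}{2\sqrt3}\,\E_z\Big[\ip{\nabla f(\tfrac12x+\tfrac{\sqrt3}{2}z)}{v}\ip{z}{v}\Big]\leq1 .
\]
Thus $B^2\preceq B$, and $\E|Bv|^2\leq v^\top Mv/4\leq\delta$ for unit $v\perp V$. For such $v$, for $2\leq d\leq D$, and for $u_i$ in the unit ball, Equation~\eqref{equ:wick} gives
\[
|\ip{f}{[v,u_2,\dots,u_d]}|=2^d\,|\ip{u_2^\top Bv}{[u_3,\dots,u_d]}|\leq2^D\sqrt{D!\,\delta}.
\]
Now $\ip{g}{[u_1,\dots,u_d]}=\ip{f}{[u_1,\dots,u_d]-[Pu_1,\dots,Pu_d]}$. The difference telescopes into $d$ Wick products, each with one argument orthogonal to $V$. Lemma~\ref{lem:unbiased} therefore yields $\ip{g}{F}\leq SD2^D\sqrt{D!\,\delta}=\eps^2$. Since $g$ is an orthogonal projection of $f$,
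\[
\|g\|^2=\ip{g}{f}\leq\ip{g}{F}+6\eps\|g\|\leq\eps^2+6\eps\|g\|,
\]
which implies $\|g\|\leq7\eps$.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Again it suffices to reach error $C\eps$. Let $\hat M$ be the average of $(y-y')(xx^\top-I)$ over $Cn^2/(\delta\eps)^2$ pairs of samples. Each entry of a summand has bounded variance, so $\|\hat M-M\|_F\leq\delta/2$ with probability at least $1-\eps^2$.

Let $V$ be spanned by the top $J:=\min\{n,\lceil16/\delta^2\rceil\}$ eigenvectors of $\hat M$. On the above event, $\|\hat M\|_F\leq2$, so all remaining eigenvalues are at most $\delta/2$ and Lemma~\ref{lem:subspace} applies. Then $f$ is within $8\eps$ of the span of the affine functions and the polynomials of degree at most $D$ on $V$. Outside this event, the squared distance is at most $\Var f\leq1$.

The span has an orthonormal Hermite basis of size at most $n+(J+1)^D$. Using fresh samples, estimate the constant coefficient by averaging $y$. Estimate the coefficient of each other basis function $\psi$ by averaging $(y-y')\psi(x)$. By Cauchy--Schwarz and the fourth-moment bound, each summand has variance at most $C3^D$. Hence $C3^D(n+(J+1)^D)/\eps^2$ samples make the expected squared estimation error at most $\eps^2$. Since $J\leq(W/\eps)^{C/\eps^2}$, the running time is as claimed.
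\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We now show that the growing exponent cannot be avoided. Throughout this section, $\eps$ is smaller than a suitable absolute constant.

\begin{theorem}\label{thm:lower}
Let $n\geq\eps^{-2}$. Suppose an algorithm $\eps$-learns the support functions in $\F_n$.
\begin{enumerate}
\item If it uses $m$ noiseless samples, then $\displaystyle\log m\geq c\Big(\frac{\log n}{\eps}+\frac1{\eps^2}\Big)$.
\item If it uses $m$ exact queries, then $\displaystyle\log m\geq c\Big(\frac{\log n}{\eps\sqrt{\log(1/\eps)}}+\frac1{\eps^2}\Big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:width}
For $2/\eps\leq W\leq\sqrt n$, both bounds hold for the class $\F_n(W)$, with $\log W$ in place of $\log n$.
\begin{proof}
Let $n':=\lfloor W^2\rfloor$. A member of $\F_{n'}$, viewed as a function of the first $n'$ coordinates, belongs to $\F_n(W)$. Averaging a learner's output over the other coordinates does not increase its error. Apply Theorem~\ref{thm:lower} in dimension $n'$.
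\end{proof}
\end{corollary}

\subsection{A Random Family of Action Sets}

Let $\alpha:=10\eps$. For $k\geq2$, let $T\in(\R^n)^{\otimes k}$ have independent standard Gaussian entries, and define
\begin{equation}
p(x):=\ip{T}{x^{\otimes k}},\qquad
\Phi_k(x):=|x|\Big(\frac12+\frac{\alpha}{\sqrt n}\,p\Big(\frac{x}{|x|}\Big)\Big),\qquad\Phi_k(0):=0.
\label{equ:family}
\end{equation}
The perturbation has $L^2$ norm about $\alpha$. The idea is that the curvature of $|x|$ absorbs it for $k$ up to $c/\alpha$.

For orthonormal $u,v$, write $\varphi(t):=p(u\cos t+v\sin t)$. In polar coordinates on their span,
\begin{equation}
\partial_u\Phi_k(u)=\frac12+\frac{\alpha\varphi(0)}{\sqrt n},\qquad
\partial_v\Phi_k(u)=\frac{\alpha\varphi'(0)}{\sqrt n},\qquad
\partial_v^2\Phi_k(u)=\frac12+\frac{\alpha(\varphi(0)+\varphi''(0))}{\sqrt n}.
\label{equ:polar}
\end{equation}

The function $\Phi_k$ need not be convex everywhere, so we keep only the actions of typical environments. Call a unit vector $u$ \textbf{good} if $|\nabla\Phi_k(u)|\leq1$ and $\ip{\nabla\Phi_k(u)}{x}\leq\Phi_k(x)$ for all $x$. Define
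\[
f_T(x):=\sup_{u\text{ good}}\ip{\nabla\Phi_k(u)}{x},
\]
with $f_T:=0$ if no vector is good. This is a support function in $\F_n$. By Euler's identity for homogeneous functions, $f_T(x)=\Phi_k(x)$ whenever $x/|x|$ is good.

\begin{lemma}\label{lem:good}
If $44\alpha k\leq1$, then each fixed unit vector $u$ is good with probability at least $1-Ce^{-n/2}$.
\begin{proof}
Expand the tensor power and group the terms by the number of factors $v$:
\[
\varphi(t)=\sum_{j=0}^k\binom kj^{1/2}\cos^{k-j}(t)\,\sin^j(t)\,Z_j(v).
\]
Here $Z_j$ is a centered Gaussian process on the unit sphere of $u^\perp$ with covariance $\ip{v}{v'}^j$, and $Z_0$ does not depend on $v$. We have $\E(Z_j(v)-Z_j(v'))^2\leq j|v-v'|^2$, so Sudakov--Fernique gives $\E\sup Z_j\leq\sqrt{jn}$. By concentration and a union bound, with probability at least $1-Ce^{-n/2}$,
\[
|Z_0|\leq2\sqrt n,\qquad\sup_v|Z_j(v)|\leq2\sqrt{jn}\quad\text{for all }j\geq1 .
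\]
Assume this event. Since $\varphi(0)=Z_0$ and $\varphi'(0)=\sqrt kZ_1(v)$, Equation~\eqref{equ:polar} gives $|\nabla\Phi_k(u)|\leq\frac12+4\alpha\sqrt k\leq1$.

Every unit vector has the form $x=u\cos t+v\sin t$. Let $\tau:=1-\cos t$. By Equation~\eqref{equ:polar},
\begin{equation}
\Phi_k(x)-\ip{\nabla\Phi_k(u)}{x}=\frac\tau2+\frac{\alpha}{\sqrt n}R,\qquad
R:=\varphi(t)-\varphi(0)\cos t-\varphi'(0)\sin t .
\label{equ:gap}
\end{equation}
We have $\sin^2t\leq2\tau$ and $|\cos^{k-1}t-1|\leq\min\{2,k\tau\}\leq\sqrt{2k\tau}$. Hence the terms $j=0$ and $j=1$ contribute at most $2k\tau\sqrt n$ and $4k\tau\sqrt n$ to $|R|$.

The other terms contribute at most $2\sqrt n\sum_{j\geq2}\sqrt{jb_j}$, where $b_j$ is the probability mass function of the binomial distribution with parameters $k$ and $\sin^2t$. Let $\nu:=k\sin^2t$. If $\nu\leq1$, then $b_j\leq\nu^j/j!$, so
\[
\sum_{j\geq2}\sqrt{jb_j}\leq\nu\sum_{j\geq2}\frac{1}{\sqrt{(j-1)!}}\leq4\nu .
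\]
If $\nu>1$, then
\[
\sum_{j\geq2}\sqrt{jb_j}\leq\Big(\sum_jjb_j\Big(1+\frac{j^2}{\nu^2}\Big)\Big)^{1/2}\Big(\sum_{j\geq1}\frac1{1+j^2/\nu^2}\Big)^{1/2}\leq\Big(6\nu\cdot\frac{\pi\nu}2\Big)^{1/2}\leq4\nu,
\]
where the first inequality is Cauchy--Schwarz, and the second uses $\sum_jj^3b_j\leq\nu^3+3\nu^2+\nu\leq5\nu^3$. Since $\nu\leq2k\tau$, we obtain $|R|\leq22k\tau\sqrt n$ in both cases. The gap in Equation~\eqref{equ:gap} is therefore nonnegative.
\end{proof}
\end{lemma}

Adaptive queries can reach atypical points. For them we need a uniform bound, which costs a logarithmic factor. Its proof is in Appendix~\ref{app:uniform}.

\begin{lemma}\label{lem:uniform}
There is an absolute constant $C_2$ such that both statements below hold with probability at least $0.99$. If $C_2\alpha\sqrt{k\log k}\leq1$, then $\Phi_k$ is nonnegative and $1$-Lipschitz. If $C_2\alpha k\sqrt{\log k}\leq1$, then it is also convex.
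\end{lemma}

\subsection{Learning}

For independent uniform unit vectors $u,u'$, and for $n\geq k^2$,
\begin{equation}
\E\ip{u}{u'}^{2k}=\frac{(2k-1)!!}{n(n+2)\cdots(n+2k-2)}\leq\Big(\frac kn\Big)^k\leq n^{-k/2}.
\label{equ:overlap}
\end{equation}
Thus the values of $p$ at different points are nearly independent, and each observation reveals little about the rest.

\begin{lemma}\label{lem:posterior}
Let $k\geq16$ and $n\geq k^2$. Suppose an algorithm adaptively observes $\Phi_k$ and $\nabla\Phi_k$ at $m\leq n^{k/8}$ nonzero points. Then its output satisfies $\|\hat f-\Phi_k\|>5\eps$ with probability at least $3/4$.
\begin{proof}
Write $\Phi_k=|x|/2+\alpha\Gamma T$, where $\Gamma$ is a linear map into $L^2(\gamma)$. Then
\[
\Sigma:=\Gamma^*\Gamma=\E\,u^{\otimes k}(u^{\otimes k})^\top
\]
has trace $1$, and $\|\Sigma\|_F\leq n^{-k/4}$ by Equation~\eqref{equ:overlap}.

Fix the internal randomness of the algorithm. By Euler's identity, each answer is equivalent to $n$ linear functionals of $T$, and these functionals are determined by the earlier answers. By induction on the queries, the conditional law of $T$ given the transcript is that of $T_0+\Pi T'$. Here $T_0$ is fixed, $T'$ is standard Gaussian, and $\Pi$ is an orthogonal projection whose kernel has dimension at most $mn$.

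The variable $\|\Gamma\Pi T'\|^2$ has mean $\tr(\Pi\Sigma)\geq1-mn\|\Sigma\|_F\geq1/2$ and variance at most $2\|\Sigma\|_F^2$. Therefore, given the transcript,
\[
\Pr\big[\|\hat f-\Phi_k\|\leq\alpha/2\big]\leq\Pr\big[\|\Gamma\Pi T'\|^2\leq1/4\big]\leq32\,n^{-k/2}\leq1/4,
\]
where the first inequality is Anderson's and the second is Chebyshev's.
\end{proof}
\end{lemma}

The term $1/\eps^2$ comes from a second family, modeled on \cite{nazarov,kos}. Its action set is a small ball together with a random subset of many longer actions.

\begin{lemma}\label{lem:spikes}
For $n\geq\eps^{-2}$, any algorithm that $\eps$-learns the support functions in $\F_n$ makes at least $e^{c/\eps^2}$ exact queries.
\begin{proof}
Let $r:=1/(40\eps)$, let $Q$ be the standard Gaussian tail function, and let $N:=\lfloor1/(2Q(r))\rfloor$. As $r$ is large, we have $1/(4Q(r))\leq N\leq e^{r^2}$. We also have $Q(r+1/r)\geq Q(r)/3$, because the ratio tends to $1/e$. Draw $z_1,\dots,z_N\sim\gamma$ independently, and define disjoint subsets of the unit sphere by
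\[
\Omega_i:=\{u:\ip{z_i}{u}\geq r+1/r,\ \ip{z_j}{u}\leq r\text{ for all }j\neq i\}.
\]
If $\sigma$ is the uniform measure on the sphere, then
\[
\E\sum_i\sigma(\Omega_i)=NQ(r+1/r)(1-Q(r))^{N-1}\geq1/24 .
\]
Moreover, $\Pr[\max_i|z_i|>2\sqrt n]\leq Ne^{-n/2}\leq1/48$. Since $\sum_i\sigma(\Omega_i)\leq1$, we can fix the $z_i$ so that all $|z_i|\leq2\sqrt n$ and $\sum_i\sigma(\Omega_i)\geq1/48$. The cap bound $\sigma(u_1\geq s)\leq e^{-ns^2/2}$ then gives $\sigma(\Omega_i)\leq e^{-r^2/8}$.

For uniform $b\in\{0,1\}^N$, consider the support function
\[
f^b(x):=\frac1{2\sqrt n}\max\Big\{r|x|,\ \max_{i:b_i=1}\ip{z_i}{x}\Big\}\in\F_n .
\]
A query $x$ can be answered by inspecting the bits in decreasing order of $\ip{z_i}{x}$, stopping at the first $1$. This inspects at most two new bits in expectation, and the uninspected bits remain uniform.

If $x/|x|\in\Omega_i$, then $f^b(x)$ depends only on $b_i$, and its two possible values differ by at least $|x|/(2r\sqrt n)$. Each uninspected bit thus contributes at least $\sigma(\Omega_i)/(16r^2)$ to the expected squared error. After $m\leq e^{r^2/8}/192$ queries,
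\[
\E\|\hat f-f^b\|^2\geq\frac{1/48-2me^{-r^2/8}}{16r^2}\geq\frac1{1536\,r^2}>\eps^2 .\qedhere
\]
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Queries can simulate samples, so Lemma~\ref{lem:spikes} gives the term $1/\eps^2$ in both parts. It remains to prove the terms containing $\log n$.

\noindent\textbf{Samples:} Let $k:=\lfloor1/(44\alpha)\rfloor$, so that $16\leq k\leq\sqrt n$. Suppose $m\leq n^{k/8}$, and run the learner on $f_T$. By Lemma~\ref{lem:good}, all its labels agree with $\Phi_k$, except with probability $Cme^{-n/2}\leq0.01$. For a unit vector $u$, we have $|f_T(u)|\leq1$ and $\E_T\Phi_k(u)^4\leq C$. Lemma~\ref{lem:good} and Cauchy--Schwarz therefore give
\[
\E_T\|f_T-\Phi_k\|^2\leq Cne^{-n/4}\leq\eps^2/100 .
\]
So $\|f_T-\Phi_k\|\leq\eps$ with probability at least $0.99$. By Lemma~\ref{lem:posterior}, $\|\hat f-f_T\|>4\eps$ with probability at least $0.73$. This contradicts the learner's guarantee for some $T$.

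\noindent\textbf{Queries:} Let $k:=\lfloor c/(\eps\sqrt{\log(1/\eps)})\rfloor$, with $c$ small enough for both parts of Lemma~\ref{lem:uniform}. With probability at least $0.99$, the function $\Phi_k$ is itself a support function in $\F_n$. A query at the origin is answered with value $0$ and subgradient $0$. If $m\leq n^{k/8}$, then by Lemma~\ref{lem:posterior}, with probability at least $0.74$, the instance is valid and the error exceeds $5\eps$. This is again a contradiction.
\end{proof}

\subsection{Testing}

Raising the degree in Equation~\eqref{equ:family} destroys convexity before it destroys the Lipschitz property. Random samples cannot detect the change.

\begin{theorem}\label{thm:testing}
For $n\geq\eps^{-3}$, every $\eps$-tester uses at least $n^{c/\eps}$ samples.
\end{theorem}

Let $\ell:=\lceil\alpha^{-3/2}\rceil$, so that $\ell^2\leq n$ and $\ell\alpha^2\leq1$. Consider Equation~\eqref{equ:family} with degree $\ell$. Let $q$ be $n^{-\ell/2}$ times the multilinear part of $p$. It is a homogeneous polynomial of pure Hermite degree $\ell$. The next lemma says that $q$ correlates with $\Phi_\ell$ and that the eigenvalues of its Hessian are small. The computation is in Appendix~\ref{app:moments}.

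\begin{lemma}\label{lem:moments}
We always have $\ip{\Phi_\ell}{q}\geq\alpha\|q\|^2/e$. With probability at least $0.98$, we also have $\|q\|\geq1/2$ and $\E_x\tr\big((\nabla^2q)^4\big)\leq C\ell^4/n$.
\end{lemma}

\begin{lemma}\label{lem:far}
With probability at least $0.97$, the function $\Phi_\ell$ is $1$-Lipschitz and satisfies $\|\Phi_\ell-g\|>\eps$ for every convex $g$.
\begin{proof}
Assume the events of Lemmas~\ref{lem:uniform} and~\ref{lem:moments}. Since $\alpha\sqrt{\ell\log\ell}$ is small, $\Phi_\ell$ is $1$-Lipschitz. Suppose $g$ is convex and $\|\Phi_\ell-g\|\leq\eps=\alpha/10$. Then
\begin{equation}
\ip{g}{q}\geq\alpha\|q\|\big(\|q\|/e-1/10\big)\geq\alpha/25 .
\label{equ:correlation}
\end{equation}
Let $\rho:=e^{-1/\ell}$ and $B:=\nabla^2U_\rho g\succeq0$. Write $g=\Phi_\ell+(g-\Phi_\ell)$. Equation~\eqref{equ:sobolev}, with $d\rho^{2d}\leq\ell$ and $d^2\rho^{2d}\leq\ell^2$, gives
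\[
\E\tr(B^2)\leq2\ell+2\ell^2\eps^2\leq4\ell,\qquad
\E\tr B\leq\sqrt n\,\|\E B\|_F\leq\sqrt{2n}\,\|g_2\|\leq2\sqrt n .
\]
It follows that
\begin{align*}
\frac{\ell(\ell-1)}{e}\ip{g}{q}=\E\ip{B}{\nabla^2q}
&\leq\big(\E\tr(B^{4/3})\big)^{3/4}\big(\E\tr((\nabla^2q)^4)\big)^{1/4}\\
&\leq(\E\tr B)^{1/2}\big(\E\tr(B^2)\big)^{1/4}\,C\ell n^{-1/4}\leq C\ell^{5/4}.
\end{align*}
The equality uses Equation~\eqref{equ:sobolev}. The first inequality is H\"older's inequality, for Schatten norms and then for the expectation. The second is H\"older's inequality for the nonnegative eigenvalues of $B$, combined with Lemma~\ref{lem:moments}. Hence $\ip{g}{q}\leq C\ell^{-3/4}\leq C\alpha^{9/8}$, which contradicts Equation~\eqref{equ:correlation} for small $\eps$.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Let $k:=\lfloor1/(44\alpha)\rfloor\leq\ell$, and suppose the tester uses $m\leq n^{k/8}$ samples. As in the proof of Theorem~\ref{thm:lower}, the labels of $\Phi_k$ agree with those of the convex function $f_T$ with probability at least $0.99$. So the tester accepts $\Phi_k$ with probability at least $2/3-0.01$. By Lemma~\ref{lem:far}, it accepts $\Phi_\ell$ with probability at most $1/3+0.03$.

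Condition on the sample points, and let $u_i$ be their directions. For degree $d\in\{k,\ell\}$, the labels are the image of $\mathcal N(0,I+E)$ under an affine map that does not depend on $d$. Here $E_{ii}=0$, and $E_{ij}=\ip{u_i}{u_j}^d$ for $i\neq j$.

If $\|E\|_F\leq1/2$, the relative entropy of $\mathcal N(0,I+E)$ from $\mathcal N(0,I)$ is at most $\|E\|_F^2/2$. By Pinsker's inequality, their total variation distance is then at most $2\|E\|_F$, and this bound is trivial for larger $\|E\|_F$. Equation~\eqref{equ:overlap} gives $\E\|E\|_F\leq mn^{-k/4}$ for both degrees. The two acceptance probabilities therefore differ by at most $4n^{-k/8}$, a contradiction.
\end{proof}

\section{Examples}
\label{sec:examples}

We close with two settings in which the width can be much smaller than $\sqrt n$, although the actions may span all of $\R^n$.

\subsection{Max-Affine Regression}

Let $f$ be a maximum of $N\geq2$ affine functions with slopes in the unit ball and arbitrary intercepts. Then $w(f)\leq\sqrt{2\log N}$. Corollary~\ref{cor:samples} and Theorem~\ref{thm:efficient} give, respectively,
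\[
n\Big(\frac{\log N}{\eps}\Big)^{O(1/\eps^2)}\ \text{samples}
\qquad\text{and}\qquad
\mathrm{poly}(n)\Big(\frac{\log N}{\eps}\Big)^{O(1/\eps^4)}\ \text{time}.
\]
The model has $N(n+1)$ parameters, yet at fixed accuracy both bounds are polylogarithmic in $N$. They require no separation between the slopes and no lower bound on the probability of each piece.

\subsection{A Family of MDPs with Gaussian Rewards}

Consider a discounted Markov decision process (MDP) with $N\geq2$ state--action pairs, fixed transitions and a fixed initial state. In environment $x$, the reward of pair $i$ is $\ip{\phi_i}{x}+r_i$, where $|\phi_i|\leq1$. The normalized optimal return is
\[
f(x)=\max_\mu\Big(\Big\langle\sum_i\mu_i\phi_i,\,x\Big\rangle+\sum_i\mu_ir_i\Big),
\]
where $\mu$ ranges over the occupancy distributions of the policies. This has the form of Equation~\eqref{equ:value}. There may be exponentially many deterministic policies, but all the slopes lie in the convex hull of the $\phi_i$. So $w(f)\leq\sqrt{2\log N}$, and the bounds of the previous example apply. The learner needs to know neither the features nor the transitions.

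\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:move}}
\label{app:move}
\begin{proof}
Let $v_i:=a_i'-a_i$. Choose $\theta$ so large that a soft maximum of this many terms, with parameter $\theta$, is within $\eps/2$ of the maximum. For $s\in[0,1]$, define
\[
L_s(x):=\frac1\theta\log\sum_i\exp\big(\theta(\ip{a_i+sv_i}{x}+c_i(s))\big),
\]
and let $\pi_i(x)$ be the share of the $i$-th term in the sum. Let the intercepts solve
\[
\dot c_i(s)=-\frac{\E[\ip{v_i}{x}\pi_i(x)]}{\E\pi_i(x)},\qquad c_i(0)=c_i .
\]
The right side is smooth in $s$ and in the intercepts. Integration by parts and $|\nabla\pi_i|\leq2\theta\pi_i$ bound it by $2\theta\eps$ in absolute value. Hence the solution exists on $[0,1]$.

The function $\log\pi_i$ is an affine function minus $\theta L_s$, so it is concave. Therefore
\[
\E(\partial_sL_s)^2=\E\Big(\sum_i\pi_i(\ip{v_i}{x}+\dot c_i)\Big)^2
\leq\sum_i\E\big[\pi_i(\ip{v_i}{x}+\dot c_i)^2\big]\leq\sum_i|v_i|^2\,\E\pi_i\leq\eps^2 .
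\]
The first inequality is Jensen's. The second is Brascamp--Lieb for the measure with density proportional to $\pi_i$, under which $\ip{v_i}{x}+\dot c_i$ is centered. Thus $\|L_1-L_0\|\leq\eps$, and we take $c_i':=c_i(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:uniform}}
\label{app:uniform}
\begin{proof}
Regard $\varphi(0)$, $\varphi'(0)$ and $\varphi''(0)$ as Gaussian processes indexed by orthonormal pairs $(u,v)$. Since $\E\varphi(s)\varphi(t)=\cos^k(s-t)$, their variances are $1$, $k$ and $3k^2-2k$.

Each process is the inner product of $T$ with a sum of at most $k^2$ tensor products of $k$ factors from $\{\pm u,\pm v\}$. Its $L^2$ increments are therefore at most $k^3(|u-u'|+|v-v'|)$. Let $\varsigma\geq1$ be its standard deviation. The covering number at scale $\eta\leq2\varsigma$ is at most $(Ck^3/\eta)^{2n}$. By Dudley's inequality, the expected supremum of its absolute value is at most $C\varsigma\sqrt{n\log k}$. By Markov's inequality, with probability at least $0.99$, all pairs satisfy
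\[
|\varphi(0)|\leq C\sqrt{n\log k},\qquad|\varphi'(0)|\leq C\sqrt{kn\log k},\qquad|\varphi''(0)|\leq Ck\sqrt{n\log k}.
\]
The first statement now follows from Equation~\eqref{equ:polar}. Under the second condition, the same equation gives $\partial_v^2\Phi_k(u)\geq0$ for all $v\perp u$. Homogeneity gives $\nabla^2\Phi_k(u)u=0$. So the Hessian is positive semidefinite away from the origin, and $\Phi_k$ is convex by continuity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}
\begin{proof}
We use the bound $\E|x|^{2j}=\prod_{i<j}(n+2i)\leq n^je^{j^2/n}$, together with $\ell^2\leq n$.

Multiply a multilinear monomial of degree $\ell$ by $1$, or by a different monomial of degree $\ell$. The product is odd in some variable, so it integrates to zero against any radial weight. Hence
\[
\ip{\Phi_\ell}{q}=\alpha n^{(\ell-1)/2}\,\E\big[|x|^{1-\ell}q(x)^2\big]
=\alpha\|q\|^2\,\frac{n^{(\ell-1)/2}\,\E|x|^{\ell+1}}{\E|x|^{2\ell}}\geq\frac{\alpha\|q\|^2}{e},
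\]
where the second equality uses the homogeneity of $q$, and the inequality uses $\E|x|^{\ell+1}\geq n^{(\ell+1)/2}$.

Next, $\|q\|^2$ is $\ell!/n^\ell$ times a chi-squared variable with $\binom n\ell\geq n$ degrees of freedom. Its mean is at least $1-\ell^2/(2n)\geq1/2$. By Chebyshev's inequality, $\|q\|^2\geq1/4$ with probability at least $0.99$.

Finally, fix $x\neq0$ and let $X:=n^{-\ell/2}\nabla^2p(x)$. The matrix $\nabla^2q(x)$ is the conditional expectation of $X$ given the entries of $T$ with distinct indices. Therefore
\[
\E_T\tr\big((\nabla^2q(x))^4\big)\leq\E_T\tr(X^4)\leq3\tr\big((\E_TX^2)^2\big).
\]
The first inequality is Jensen's. The second follows from Wick's formula and the bound $\tr(ABAB)\leq\tr(A^2B^2)$ for symmetric $A,B$. Differentiating the covariance $\E_T\,p(x)p(y)=\ip{x}{y}^\ell$ gives
\[
\E_TX^2=n^{-\ell}\,\ell(\ell-1)(n+\ell-1)\,|x|^{2\ell-4}\Big(I+(\ell-2)\frac{xx^\top}{|x|^2}\Big).
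\]
So $\tr((\E_TX^2)^2)\leq8\ell^4n^{-1}(|x|^2/n)^{2\ell-4}$, whose average over $x$ is at most $8e^4\ell^4/n$. Markov's inequality over $T$ gives the last claim with probability at least $0.99$.
\end{proof}

\end{document}
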